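# Almost Unimodal Bandits: The Exact Price of Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits on a graph whose means are only approximately unimodal: every arm is joined to the best arm by a path that never drops more than a known tolerance $h$ below its starting mean. Rewards come from a regular one-dimensional natural exponential family. On finite graphs, we show that every asymptotically optimal unimodal algorithm has regret $T^{1-o(1)}$ on every non-unimodal instance with distinct means. We then identify the optimal coefficient of $\log T$ for every $h$ as the value of a maximum flow with losses. It goes from the unimodal constant at $h=0$ to the Lai–Robbins constant at $h=\infty$. Our algorithm, IMED-Flow, attains this coefficient with a finite-time bound in which the number of arms does not appear. For means in a fixed compact interval, the remainder is polynomial in the coefficient itself and in two parameters that measure how easily a sub-optimal arm can be improved. Optimality extends to infinite, locally finite graphs when the means lie in a compact interval and finitely many arms are within $h$ of the best. We also find the optimal coefficient when polynomial regret is required at finitely many larger tolerances.

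## 1 Introduction

A stochastic bandit is a configuration $\nu=(\nu_a)_{a\in\mathcal A}$ of unknown reward distributions with means $(\mu_a)$. At time $t$ the learner pulls an arm $a_t$ and observes a reward drawn from $\nu_{a_t}$. Its regret is
$$R(\nu,T)=\mathbb E_\nu\sum_{t=1}^T(\mu^\star-\mu_{a_t}),\qquad \mu^\star=\max_a\mu_a .$$
Without structure, every sub-optimal arm contributes a multiple of $\log T$ (Lai and Robbins, 1985). If the means are unimodal on a known graph (Yu and Mannor, 2011), only the neighbours of the best arm contribute. Algorithms that reach this smaller constant were given by Combes and Proutiere (2014), by Trinh et al. (2020), and by Saber, Ménard and Maillard (2021), whose IMED-UB algorithm is our starting point.

Unimodality thus promises that the size of the graph does not matter. Two things limit this promise. The assumption has to hold exactly, and the finite-time bounds of these algorithms still grow with the number of arms. This paper addresses both.

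**Structured configurations.** Graves and Lai (1997) express the optimal constant of a general structure as a semi-infinite program. For finitely many arms, generic algorithms attain it under regularity assumptions (Combes et al., 2017; Degenne et al., 2020; Wagenmaker and Foster, 2023). Their guarantees involve the size of the arm set or of the model class, and the program must still be solved for each structure. For linear bandits, Kirschner et al. (2021) avoid a dependence on the number of arms.

One relaxation of unimodality bounds the number of local maxima (Saber and Maillard, 2024; Réveillard and Combes, 2025). It does not capture small perturbations, which can create arbitrarily many local maxima. Nguyen et al. (2019) and Benadè et al. (2026) study noisy local search on large graphs without seeking the optimal constant.

**Almost unimodal structure.** Let $G=(\mathcal A,E)$ be a connected undirected graph with at least two arms, in which each arm $a$ has a finite set $\mathcal V_a$ of neighbours. The learner is given a starting arm $o$ and can list neighbours. Rewards belong to a known regular natural exponential family $\mathcal P=\{p(\mu):\mu\in\Theta\}$, parametrized by the mean on an open interval $\Theta$. All configurations have a unique best arm $a^\star$.

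For $h\in[0,\infty]$, let $\mathcal D_h$ be the set of configurations of *depth* at most $h$: every arm $a$ has a path to $a^\star$ on which all means are at least $\mu_a-h$. This is the notion of depth that Hajek (1988) used for simulated annealing. Unimodal configurations have depth $0$, and $h=\infty$ imposes nothing. Depth is also the natural measure of misspecification.

**Lemma 1.** *Let $G$ be finite. Then $\nu\in\mathcal D_h$ if and only if $\max_a|\mu_a-f_a|\le h/2$ for some vector $f$ whose non-empty superlevel sets are all connected.*

When $G$ is infinite, we add two conditions to the definition of the classes:

- the means lie in a compact subinterval of $\Theta$, which the learner does not know;
- finitely many arms have mean at least $\mu^\star-\bar h$, where $\bar h$ is the largest tolerance under consideration.

Both conditions hold automatically on finite graphs.

**Contributions.**

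1. On finite graphs, asymptotic optimality for unimodal bandits forces almost linear regret on every non-unimodal configuration with distinct means (Proposition 2).
2. We determine the optimal constant $c_h(\nu)$ on $\mathcal D_h$. It is a maximum flow with losses on any finite graph, and it has a closed recursion on finite trees (Theorem 5).
3. IMED-Flow attains this constant with a finite-time bound free of $|\mathcal A|$ (Theorem 7). The bound depends instead on the range of the means, on $c_h(\nu)$, and on the two parameters of Definition 6. To our knowledge such a bound is new even for $h=0$ (Corollary 9).
4. The tolerance cannot be learned for free. We give the exact cost of also guaranteeing regret $T^{\alpha_j}$ at finitely many larger depths $h_j$ (Proposition 4 and Corollary 8).

The main technical step is a multiplicative-weights routine that solves the lower-bound program while discovering at most one arm per iteration. Its accuracy does not depend on the size or growth of the graph.

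**Notations.** Write $\Delta_a=\mu^\star-\mu_a$ and let $N_a(T)$ count the pulls of $a$, so that $R(\nu,T)=\sum_a\Delta_a\mathbb E_\nu N_a(T)$. Let $\mathrm{KL}(u|x)$ be the divergence from $p(u)$ to $p(x)$, extended by continuity when $u$ is an endpoint of $\Theta$. Put $\mathrm{KL}^+(u|x)=\mathrm{KL}(u|x)$ if $u<x$, and $\mathrm{KL}^+(u|x)=0$ otherwise.

For a simple path $P=(a_0,\dots,a_p)$ with $p\ge1$, a vector $u$ and a level $x$, define
$$\ell^{P,h}_a(u,x)=\begin{cases}\mathrm{KL}^+(u_a|x-h)&\text{if }a\in\{a_1,\dots,a_{p-1}\},\\ \mathrm{KL}^+(u_a|x)&\text{if }a=a_p,\\ 0&\text{otherwise.}\end{cases}$$
These are the costs of raising the interior of $P$ to $x-h$ and its endpoint to $x$. We abbreviate $\ell_a^{P,h}=\ell_a^{P,h}(\mu,\mu^\star)$. In weighted sums, terms of zero weight are omitted.

## 2 Regret lower bound

The results of this section are proved in Appendix A. The first one explains why some tolerance is needed. Ghosh et al. (2017) observed a related fragility in linear bandits.

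**Proposition 2 (No free robustness).** *Let $G$ be finite. Suppose that an algorithm satisfies*
$$\limsup_{T\to\infty}\frac{R(\nu,T)}{\log T}\le\sum_{a\in\mathcal V_{a^\star}}\frac{\Delta_a}{\mathrm{KL}(\mu_a|\mu^\star)}$$
*on every unimodal configuration with distinct means. Then its regret is $T^{1-o(1)}$ on every configuration with distinct means that has a sub-optimal local maximum.*

A *profile* $\Pi$ is a list of pairs $(h_j,\alpha_j)_{0\le j\le q}$ with
$$0\le h_0<\dots<h_q\le\infty,\qquad 0=\alpha_0<\dots<\alpha_q<1 .$$
The main case is the single pair $(h,0)$.

**Definition 3 (Consistent algorithm).** An algorithm is $\Pi$-consistent if $R(\nu,T)=o(T^{\alpha_j+\varepsilon})$ for all $j$, all $\nu\in\mathcal D_{h_j}$ and all $\varepsilon>0$.

An allocation $\eta=(\eta_a)_{a\ne a^\star}\ge0$ is *feasible* if
$$\sum_a\eta_a\,\ell_a^{P,h_j}\ge1-\alpha_j\qquad\text{for every $j$ and every path $P$ from }a^\star. \tag{1}$$
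Let $c_\Pi(\nu)$ be the infimum of $\sum_a\Delta_a\eta_a$ over feasible allocations. For the single pair $(h,0)$ we write $c_h(\nu)$.

**Proposition 4 (Lower bound on the regret).** *For every $\Pi$-consistent algorithm and every $\nu\in\mathcal D_{h_0}$,*
$$\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge c_\Pi(\nu).$$

The proof is the usual change of measure. The factor $1-\alpha$ appears in Salomon et al. (2013) for unstructured bandits.

We now solve the program for a single tolerance. Put
$$K_a=\mathrm{KL}(\mu_a|\mu^\star),\qquad k_a=\mathrm{KL}^+(\mu_a|\mu^\star-h),\qquad\gamma_a=1-k_a/K_a\in[0,1].$$
A *flow* assigns a non-negative amount to each directed edge that does not leave $a^\star$. Its inflows and outflows must satisfy
$$k_a\,\mathrm{in}(a)\le\Delta_a,\qquad \mathrm{out}(a)\le\frac{\Delta_a}{K_a}+\gamma_a\,\mathrm{in}(a)\qquad(a\ne a^\star). \tag{2}$$
In words, each arm produces its own Lai–Robbins term. It accepts at most $\Delta_a/k_a$ from its neighbours and passes on a fraction $\gamma_a$ of what it accepts.

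**Theorem 5 (The optimal constant).** *Let $\nu\in\mathcal D_h$.*

*(i) If $G$ is finite, $c_h(\nu)$ is the maximum of $\mathrm{in}(a^\star)$ over all flows.*

*(ii) If $G$ is a finite tree rooted at $a^\star$, then $c_h(\nu)=\sum_{a\in\mathcal V_{a^\star}}V_a$, where*
$$V_a=\frac{\Delta_a}{K_a}+\gamma_a\min\Big\{\frac{\Delta_a}{k_a},\ \sum_{b\text{ child of }a}V_b\Big\}.$$

*(iii) On any $G$, let $B$ be the component of $a^\star$ in $\{a:\mu_a\ge\mu^\star-h\}$. Let $\partial B$ be the set of arms outside $B$ with a neighbour in $B$. Then*
$$\sum_{a\in\partial B}\frac{\Delta_a}{K_a}\ \le\ c_h(\nu)-\sum_{a\in B\setminus\{a^\star\}}\frac{\Delta_a}{K_a}\ \le\ \sum_{a\in\partial B}\frac{\Delta_a}{k_a}.$$

**Remark.** By (iii), $c_0$ is the unimodal constant and $c_\infty$ is the Lai–Robbins constant. Also $c_\Pi\le c_{h_q}<\infty$. Part (i) is a generalized maximum flow problem, which is solvable in strongly polynomial time (Végh, 2017).

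**Remark.** A little robustness is cheap. Take Gaussian rewards and $h<\Delta:=\min_{a\in\mathcal V_{a^\star}}\Delta_a$. Then (iii) gives $c_0\le c_h\le(1-h/\Delta)^{-2}c_0$, whatever the size of the graph and the number of local maxima.

## 3 Optimal algorithm for almost unimodal bandits

**Notations.** Let $\mathcal N_s(a)$ be the first $s$ arms of a fixed breadth-first enumeration of $G$ that starts with $a$, or all of $\mathcal A$ if $|\mathcal A|<s$. Ties are broken by a fixed rule throughout.

The algorithm runs in phases $s=1,2,\dots$ and keeps three kinds of rewards apart.

- To *scout* an arm $a$ in phase $s$ is to pull it $s^3$ times and record the mean $\tilde\mu_a$ of these rewards. An arm is scouted at most once per phase.
- *Test* rewards accumulate over phases. For arm $a$, their number is $n_a$ and their mean is $\hat\mu_a$.
- *Exploitation* rewards come from the current leader $L$ and are used only within the phase.

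The index at level $x$ and its penalty are
$$I_j(x)=\min_{P\text{ from }L}\ \sum_a(n_a-1)_+\,\ell_a^{P,h_j}(\hat\mu,x),\qquad \Lambda=\sum_{a:\,n_a\ge1}\log n_a .$$
As in IMED (Honda and Takemura, 2015) and IMED-UB, a minimum empirical divergence is compared with the logarithm of the leader's count. Here the minimum is over paths. The weight $n_a-1$ is borrowed from Jin et al. (2022) and Qin et al. (2025).

### 3.1 The IMED-Flow algorithm

**Algorithm 1 (IMED-Flow).** Set $L_0=o$. In phase $s=1,2,\dots$:

1. **Climb.** Scout the arms of $\mathcal N_s(L_{s-1})\cup\mathcal N_s(o)$. Let $L=L_s$ maximize $\tilde\mu$ among them.
2. **Test.** Compute $\eta^s$ with Algorithm 2. Make $\lceil s^7\eta^s_a\rceil$ test pulls of each arm $a$.
3. **Exploit.** Pull $L$ at least $s^3$ times. After $r$ pulls in this step, let $x_r$ be their mean reward minus $r^{-1/3}$. For $r\ge s^3$, pull $L$ again as long as
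$$I_j(x_r)\ge\Lambda+(1-\alpha_j)\log r\quad\text{for all }j. \tag{3}$$

For scouted arms $a\neq L$, write
$$\tilde\Delta_a=\tilde\mu_L-\tilde\mu_a,\qquad \tilde g_a^{P,j}=\frac{\ell_a^{P,h_j}(\tilde\mu,\tilde\mu_L)}{(1-\alpha_j)\tilde\Delta_a}.$$

**Algorithm 2 (Allocation in phase $s$).** Start with $U=\emptyset$ and loads $z_a=0$. For $i=1,\dots,s^3$:

1. Put $w_a=e^{z_a/s}$ on $U$ and $w_a=0$ elsewhere.
2. Among all $j$ and all paths $P$ from $L$ with interior in $U$, choose a pair that minimizes $\sum_aw_a\tilde g_a^{P,j}$. Call the minimum $u_i$.
3. If $u_i>0$, record the candidate $\eta_a=w_a/(u_i\tilde\Delta_a)$, supported on $U$.
4. Scout the endpoint $b$ of $P$ and add it to $U$. If $\tilde\mu_b\ge\tilde\mu_L$, or if either of these is outside $\Theta$, return $\eta^s=0$.
5. Add $\tilde g_a^{P,j}$ to $z_a$ for every $a\in U$.

At the end, take the candidate of least cost $\sum_a\tilde\Delta_a\eta_a$. Return it if it exists and $\|\eta\|_1\le s$. Otherwise return $0$.

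Algorithm 2 adapts the packing method of Garg and Könemann (2007). Degenne et al. (2020) used online learning on the Graves–Lai program, and Orecchia and Zhu (2014) computed flows locally for graph clustering. Here locality comes from the following observation.

**Prefix property.** *If non-negative weights vanish at an arm $b\ne L$ of a path from $L$, then stopping the path at $b$ does not increase its weighted cost.*

Indeed, the earlier interior terms are unchanged and the new endpoint contributes zero. Hence $u_i$ is the minimum over all paths from $L$. Both $u_i$ and $I_j(x)$ are shortest-path computations on arms already pulled and their neighbours.

### 3.2 Asymptotic optimality of IMED-Flow

**Definition 6.** A configuration is *$(m,\delta)$-climbable* if, for every $a\neq a^\star$, some arm of $\mathcal N_m(a)\cup\mathcal N_m(o)$ has mean at least $\mu_a+\delta$.

Some such parameter is needed in a finite-time bound. A single spike on a flat path has depth $0$, and these are the instances of the $\sqrt{|\mathcal A|T}$ lower bound of Auer et al. (2002). In the worst case $m$ is of order $|\mathcal A|$. The algorithm knows neither $m$ nor $\delta$.

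**Theorem 7 (Upper bound).** *Let $\nu\in\mathcal D_{h_j}$ for some $j$. Suppose that $\nu$ is $(m,\delta)$-climbable and has means in a compact interval $J\subset\Theta$. Put*
$$M=\max\Big\{m,\ \frac1\delta,\ c_\Pi(\nu),\ \frac1{1-\alpha_q}\Big\}.$$
*Under IMED-Flow, for all $T\ge1$,*
$$R(\nu,T)\le c_\Pi(\nu)\log T+CM^4(\log T)^{7/8}+CM^3T^{\alpha_j}+CM^{27},$$
*where $C$ depends only on $\mathcal P$ and $J$. The expected number of distinct arms pulled up to time $T$ is at most $C(M^{12}+\sqrt{\log T})$.*

Every $\nu\in\mathcal D_{h_j}$ is climbable. Take $m$ with $a^\star\in\mathcal N_m(o)$, and take $\delta=\inf_{a\ne a^\star}\Delta_a$, which is positive by Lemma 15. Together with Proposition 4, this gives the following.

**Corollary 8 (Asymptotic optimality).** *IMED-Flow is $\Pi$-consistent, and for every $\nu\in\mathcal D_{h_0}$,*
$$\lim_{T\to\infty}\frac{R(\nu,T)}{\log T}=c_\Pi(\nu).$$

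**Corollary 9 (Exactly unimodal case).** *Let $G$ have maximum degree $d$. Suppose that the means lie in $J$ and that each sub-optimal arm has a neighbour better by at least $\delta$. With the single pair $(0,0)$ as profile,*
$$R(\nu,T)\le\sum_{a\in\mathcal V_{a^\star}}\frac{\Delta_a\log T}{\mathrm{KL}(\mu_a|\mu^\star)}+C\Big(\frac d\delta\Big)^4(\log T)^{7/8}+C\Big(\frac d\delta\Big)^{27}.$$

This is Theorem 7 with $m=d+1$ and $c_0(\nu)\le Cd/\delta$, which follows from Lemma 17. On the hypercube with $2^d$ arms, the bound is polynomial in $d/\delta$.

## 4 IMED-Flow finite time analysis

We first prove a deterministic bound on the loads of Algorithm 2. Concentration then shows that the leader is $a^\star$ from some random phase on. From that phase, weak duality turns the load bound into near-optimality of the allocations. Wrong leaders are handled separately, and that is the only step that uses the depth assumption.

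### 4.1 Notations

Fix $\nu,J,m,\delta,M$ as in Theorem 7, and write $c=c_\Pi(\nu)$. Climbability implies $\Delta_a\ge\delta$ for all $a\ne a^\star$. The letter $C$ denotes constants that depend only on $\mathcal P$ and $J$ and may change from line to line. Put $s_0=\lceil C_0M^3\rceil$, where $C_0\ge4$ is a sufficiently large constant of this kind.

We draw independent infinite reward sequences in advance: one scouting sequence and one exploitation sequence for each pair $(s,a)$, and one test sequence for each arm. All quantities of phase $s$ are then defined, whether or not that phase is reached by time $T$.

Let $\mathcal F$ be the $\sigma$-field generated by all scouting sequences. The leaders, the allocations and the test counts are $\mathcal F$-measurable. The test and exploitation sequences are independent of $\mathcal F$.

Phase $s$ scouts at most $3s^3$ arms and tests at most $s^3$. By the end of its second step, at most $s^4$ arms have ever been tested, each at most $s^9$ times. Hence
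$$\Lambda\le9s^5\quad\text{in phase }s. \tag{4}$$

### 4.2 Algorithm-based bound on the loads

**Lemma 10.** *Suppose that Algorithm 2 completes its $s^3$ iterations and that all increments $\tilde g_a^{P,j}$ are at most $\bar g\le s$. Let $\Phi_i=\sum_{a\in U}e^{z_a/s}$ after $i$ iterations. Let $v=\max_iu_i/\Phi_{i-1}$, with $0/0=0$. Then every candidate satisfies*
$$\sum_a\eta_a\,\ell_a^{P,h_j}(\tilde\mu,\tilde\mu_L)\ge1-\alpha_j\quad\text{for all $j$ and all paths $P$ from }L. \tag{5}$$
*If $v>0$, the cheapest candidate has cost $1/v$. The final loads satisfy*
$$\frac{\max_az_a}{s^3}\le\Big(1+\frac{\bar g}s\Big)v+\frac3s. \tag{6}$$

*Proof.* By the prefix property, $\sum_aw_a\tilde g_a^{P,j}\ge u_i$ for every pair $(P,j)$. This is (5). The candidate of iteration $i$ costs $\Phi_{i-1}/u_i$.

For $y\in[0,1]$ we have $e^y\le1+y+y^2$. So in iteration $i$, the arms already in $U$ increase $\Phi$ by at most $(1+\bar g/s)u_i/s$. At most one arm is new, and it contributes at most $e$. With $\theta=(1+\bar g/s)v/s$, this gives
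$$\Phi_i\le(1+\theta)\Phi_{i-1}+e,\qquad\Phi_0=0 .$$
Therefore $\exp(\max_az_a/s)\le\Phi_{s^3}\le es^3\exp(\theta s^3)$. Take logarithms, divide by $s^2$, and use $1+3\log s\le3s$. ∎

### 4.3 Non-reliable phases

Phase $s$ is *reliable* if the following three conditions hold.

- (a) Every arm scouted in the phase has $|\tilde\mu_a-\mu_a|\le1/s$.
- (b) After the test step, every arm with $n_a\ge s^3$ has $|\hat\mu_a-\mu_a|\le1/s$.
- (c) For every $r\ge s^3$, we have $\mu_{L_s}-2r^{-1/3}\le x_r\le\mu_{L_s}$.

Let $\tau$ be the least integer $\tau\ge s_0$ such that all phases $s\ge\tau$ are reliable. Put $\sigma=\tau+\lceil2|J|/\delta\rceil$, where $|J|$ is the length of $J$.

**Lemma 11.** *We have $\mathbb E\sigma^p\le CM^{3p}$ for $1\le p\le9$. Moreover, $L_s=a^\star$ for all $s\ge\sigma$.*

*Proof.* Apply Lemma 17 to each scouted arm, conditionally on the earlier scouting. For (b) and (c), apply it conditionally on $\mathcal F$. Phase $s$ is then non-reliable with probability at most
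$$2(3s^3+s^4)e^{-s/C}+\sum_{r\ge s^3}2e^{-r^{1/3}/C}.$$
This decays exponentially in $s$, with constants depending only on $\mathcal P$ and $J$. So $\tau-s_0$ has an exponential tail, and the moment bounds follow.

Let $s\ge\tau$, so that $s\ge m$ and $2/s\le\delta/2$. If $L_{s-1}=a^\star$, then (a) gives $L_s=a^\star$. Otherwise the climbing step scouts an arm of mean at least $\mu_{L_{s-1}}+\delta$, and (a) gives $\mu_{L_s}\ge\mu_{L_{s-1}}+\delta/2$. There can be at most $2|J|/\delta$ such increases. ∎

### 4.4 Non-reliable leader

Let $r_s$ be the number of exploitation pulls of phase $s$ made up to time $T$.

**Lemma 12.** *If $\nu\in\mathcal D_{h_j}$, then $\mathbb E\sum_sr_s\mathbf 1\{L_s\ne a^\star\}\le CM^{12}+CM^3T^{\alpha_j}$.*

*Proof.* Condition on $\mathcal F$ and suppose that $L=L_s\ne a^\star$. Fix a path $P$ from $L$ to $a^\star$ on which all means are at least $\mu_L-h_j$. Put
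$$W=\sum_{a\in P\setminus\{L\}}(n_a-1)_+\,\mathrm{KL}^+(\hat\mu_a|\mu_a).$$
The counts are fixed by the conditioning, and the test sequences are independent. Lemma 16 therefore gives $\mathbb E[e^{W-\Lambda}\mid\mathcal F]\le1$.

Suppose that $x_r\le\mu_L$. Then $x_r-h_j\le\mu_a$ on the interior of $P$, and $x_r\le\mu^\star$. Since $\mathrm{KL}^+$ is non-decreasing in its second argument, $I_j(x_r)\le W$. If (3) also holds and $r\le T$, then
$$r\le T^{\alpha_j}r^{1-\alpha_j}\le T^{\alpha_j}e^{W-\Lambda}.$$
It follows that
$$r_s\le s^3+\#\{r:x_r>\mu_L\}+T^{\alpha_j}e^{W-\Lambda}.$$
By Lemma 17, the middle term has conditional expectation at most $\sum_r2e^{-r^{1/3}/C}\le C$. Thus $\mathbb E[r_s\mid\mathcal F]\le s^3+C+T^{\alpha_j}$ on the event $\{L_s\neq a^\star\}$.

This event has probability at most $\mathbb P(\sigma>s)$. Summing over $s$ gives the bound $\mathbb E\sigma^4+(C+T^{\alpha_j})\mathbb E\sigma$, and Lemma 11 concludes. ∎

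The argument uses one true path per phase, so it needs no union bound over paths or arms.

### 4.5 Reliable allocations and reliable indexes

**Lemma 13.** *For $s\ge\sigma$, every $j$ and every path $P$ from $a^\star$,*
$$\|\eta^s\|_1\le4M^2,\qquad\sum_a\Delta_a\eta_a^s\le c+\frac{CM^4}s,\qquad\sum_a\eta_a^s\ell_a^{P,h_j}\ge1-\alpha_j-\frac{CM^2}s .$$

*Proof.* The leader is $a^\star$. By (a) and Lemma 17, all scouted means lie in $\Theta$, and every scouted arm $a\ne a^\star$ satisfies
$$\tilde\Delta_a\ge\frac\delta2,\qquad|\tilde\Delta_a-\Delta_a|\le\frac2s,\qquad\big|\ell_a^{P,h_j}(\tilde\mu,\tilde\mu_L)-\ell_a^{P,h_j}\big|\le\frac Cs. \tag{7}$$
In particular, Algorithm 2 completes its iterations.

Let $g_a^{P,j}=\ell_a^{P,h_j}/((1-\alpha_j)\Delta_a)$ be the true increment. Lemma 17 gives $\ell_a^{P,h_j}\le C\Delta_a$, and the same bound holds for the scouted quantities. With (7), we get
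$$\tilde g_a^{P,j}\le CM,\qquad|\tilde g_a^{P,j}-g_a^{P,j}|\le CM^2/s .$$
These constants do not depend on $C_0$.

Let $(P_i,j_i)$ be the pair chosen in iteration $i$. Let $\eta$ be any allocation that is feasible for the true means, possibly with infinite support. Averaging (1) over the iterations gives
$$1\le\sum_a\Delta_a\eta_a\cdot\frac1{s^3}\sum_ig_a^{P_i,j_i}\le\Big(\sum_a\Delta_a\eta_a\Big)\Big(\frac{\max_az_a}{s^3}+\frac{CM^2}s\Big).$$
Take the infimum over $\eta$ and apply (6):
$$\frac1c\le\Big(1+\frac{CM}s\Big)v+\frac{CM^2}s .$$
Recall that $c\le M$ and $s\ge C_0M^3$. For $C_0$ large enough, we obtain $v>0$ and
$$\frac1v\le c\Big(1+\frac{CM^3}s\Big)\le2M .$$
The cheapest candidate has cost $1/v$, so its norm is at most $(2/\delta)\cdot2M\le4M^2\le s$. It is therefore returned. The other two claims follow from (5), (7) and this norm bound. ∎

Put $\Gamma_s=\sum_{i=\sigma}^si^7$, with $\Gamma_s=0$ for $s<\sigma$.

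**Lemma 14.** *In every phase $s\ge\sigma$, for all $j$ and all $r\ge s^3$,*
$$I_j(x_r)-\Lambda\ge(1-\alpha_j)\big(\Gamma_s-CM^3s^7\big).$$

*Proof.* Let $y=\sum_{i=\sigma}^si^7\eta^i$. Then $n_a\ge y_a$ and $\|y\|_1\le4M^2s^8$, and $y$ has at most $s^4$ non-zero coordinates. Fix a path $P$ from $a^\star$, and abbreviate $\ell_a=\ell_a^{P,h_j}$ and $\hat\ell_a=\ell_a^{P,h_j}(\hat\mu,x_r)$. By Lemma 13,
$$\sum_ay_a\ell_a\ge(1-\alpha_j)\Gamma_s-CM^2s^7 .$$

The arms with $y_a<s^3$ contribute at most $Cs^7$ to this sum. For an arm with $y_a\ge s^3$, conditions (b) and (c) and Lemma 17 give $\hat\ell_a\ge\ell_a-C/s$. Hence
$$(n_a-1)\hat\ell_a\ge(y_a-1)\hat\ell_a\ge y_a\ell_a-Cy_a/s-C .$$
Summing over arms,
$$\sum_a(n_a-1)_+\hat\ell_a\ge(1-\alpha_j)\Gamma_s-CM^2s^7 .$$
Now minimize over $P$, subtract (4), and use $1/(1-\alpha_j)\le M$. ∎

### 4.6 Upper bound on the regret

*Proof of Theorem 7.* Let $S$ be the phase in progress at time $T$. We first show that
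$$\Gamma_S\le\log T+CM^3S^7. \tag{8}$$
This is immediate if $S\le\sigma$. Otherwise phase $S-1\ge\sigma$ has ended, so (3) failed in that phase for some $r\le T$. Lemma 14 gives $\Gamma_{S-1}\le\log T+CM^3S^7$. Adding $S^7$ proves (8).

We also have $\Gamma_S\ge(S^8-\sigma^8)/8$ and $\sigma\ge M^3$. So (8) implies
$$S\le C\big(\sigma+(\log T)^{1/8}\big). \tag{9}$$

Every gap is at most $|J|$. We add up the gaps of the scouting and test pulls.

- Phase $s$ makes at most $3s^6$ scouting pulls. These cost at most $CS^7$ in total.
- Phase $s$ makes at most $s^8+s^3$ test pulls. The phases $s<\sigma$ therefore cost at most $C\sigma^9$.
- For $s\ge\sigma$, Lemma 13 bounds the cost of the test pulls by $cs^7+CM^4s^6$, rounding included. By (8), these phases cost at most $c\log T+CM^4S^7$.

By (9) and Lemma 11, the expectation of the total is at most
$$c\log T+CM^4(\log T)^{7/8}+CM^{27}.$$
Exploiting $a^\star$ costs nothing, and Lemma 12 covers the other exploitation pulls. This proves the regret bound.

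Finally, every arm pulled in a phase is scouted in that phase. So at most $3S^4$ distinct arms are pulled, and (9) with Lemma 11 gives the last claim. ∎

## 5 Worked examples

Take unit-variance Gaussian rewards and a single tolerance $h$. Let every sub-optimal arm have the same gap $\Delta>h>0$. Then $\gamma_a=\gamma:=1-(1-h/\Delta)^2$.

**A path.** Put $a^\star$ at one end, followed by arms $1,\dots,n$. Theorem 5(ii) gives
$$c_h(\nu)=\frac2\Delta\cdot\frac{1-\gamma^n}{1-\gamma}.$$
An optimal solution of the dual program (11) gives mass $V_i-V_{i+1}=2\gamma^{n-i}/\Delta>0$ to the path ending at $i$, where $V_{n+1}=0$. By complementary slackness, all constraints (1) are tight at any optimum. They form a triangular system, whose solution is $\eta_i=2\gamma^{i-1}/\Delta^2$.

By the proof of Proposition 4, every consistent algorithm that attains $c_h(\nu)$ has
$$\mathbb E_\nu N_i(T)\sim\frac{2\gamma^{i-1}}{\Delta^2}\log T .$$
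So for any positive tolerance, optimal exploration here reaches every arm at a logarithmic rate, which decays geometrically with distance.

**A branching tree.** Suppose that $G$ is a finite tree in which each neighbour of $a^\star$ has at least $1/(1-\gamma)$ children. The capacity in Theorem 5(ii) is then reached, and
$$c_h(\nu)=|\mathcal V_{a^\star}|\cdot\frac{2\Delta}{(\Delta-h)^2}.$$
In this case it is optimal to explore only the neighbours, long enough to show that they lie more than $h$ below the best arm.

## Conclusion

Optimal algorithms for exactly unimodal bandits fail under arbitrarily shallow spurious maxima. On finite graphs, the price of tolerating depth $h$ is a maximum flow with losses. This price can be attained without any direct dependence on the number of arms.

The results have limits. The profile is an input, and Proposition 4 shows that its cost is paid even on unimodal instances. Unlike IMED-UB, IMED-Flow separates exploration from exploitation. Its schedule was chosen to keep the proof short, the exponents in Theorem 7 are not optimized, and we make no claim about its performance at practical horizons.

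## Appendix A. Proofs for Sections 1 and 2

**Lemma 15.** *If $\nu\in\mathcal D_h$, then $\inf_{a\ne a^\star}\Delta_a>0$.*

*Proof.* We may assume that $G$ is infinite, and then $h<\infty$. The sets $B$ and $\partial B$ of Theorem 5 are finite. Every path from an arm $a\notin B$ to $a^\star$ meets $\partial B$. Hence $\mu_a-h\le\max_{b\in\partial B}\mu_b<\mu^\star-h$, which bounds these gaps away from zero. ∎

### A.1 Proof of Lemma 1

The case $h=\infty$ is trivial. Suppose that $f$ exists. Both $a$ and $a^\star$ lie in the connected set $\{f\ge\mu_a-h/2\}$, and $\mu\ge\mu_a-h$ on that set. So $\nu\in\mathcal D_h$.

Conversely, let $\beta_a$ be the largest level $y$ such that $a$ and $a^\star$ are connected within $\{\mu\ge y\}$. Then $\mu_a-h\le\beta_a\le\mu_a$. Each non-empty set $\{\beta\ge y\}$ is the component of $a^\star$ in $\{\mu\ge y\}$. Take $f=\beta+h/2$. ∎

### A.2 Proof of Proposition 4

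Fix $j$, a path $P$ from $a^\star$ with endpoint $b$, and $x\in\Theta$ with $x>\mu^\star$. Define $\nu'$ by setting $\mu'_b=x$ and $\mu'_a=\max\{\mu_a,\mu^\star-h_j\}$ on the interior of $P$. The other means are unchanged.

We check that $\nu'\in\mathcal D_{h_j}$. Its best arm is $b$, and all other means are at most $\mu^\star$. An arm of $P$ reaches $b$ along $P$, where all means are at least $\mu^\star-h_j$. An arm $a$ outside $P$ first follows its path to $a^\star$, on which no mean has decreased, and then follows $P$. The resulting walk stays at or above $\mu_a-h_j$. The conditions for infinite graphs are preserved, because finitely many means have changed and the best mean has increased.

Let $\mathcal E=\{N_{a^\star}(T)\ge T/2\}$. Consistency and Lemma 15 give $\mathbb P_\nu(\mathcal E)\to1$. For every $\varepsilon>0$, consistency also gives
$$\mathbb P_{\nu'}(\mathcal E)\le\frac{2R(\nu',T)}{(x-\mu^\star)T}=o(T^{\alpha_j-1+\varepsilon}).$$
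By Lemma 18,
$$\liminf_{T\to\infty}\sum_{a\in P}\frac{\mathbb E_\nu N_a(T)}{\log T}\,\mathrm{KL}(\mu_a|\mu_a')\ge1-\alpha_j. \tag{10}$$

We may assume that $\liminf R(\nu,T)/\log T$ is finite. Take a sequence of horizons attaining it. By diagonal extraction, we may assume that $\mathbb E_\nu N_a(T)/\log T$ converges to a finite limit $\eta_a$ for each $a\ne a^\star$. Letting $x\downarrow\mu^\star$ in (10) shows that $\eta$ is feasible. By Fatou's lemma, $\sum_a\Delta_a\eta_a$ is at most the limit inferior. ∎

### A.3 Proof of Proposition 2

Let $\nu'$ have distinct means and a sub-optimal local maximum $a$. Let $\nu$ agree with $\nu'$ on $\{a\}\cup\mathcal V_a$. Give the other arms distinct means that are lower than all of these and decrease with the distance to $a$. Then $\nu$ is unimodal with best arm $a$.

Raising one neighbour $b$ of $a$ above $\mu_a$ leaves the configuration unimodal with distinct means. The argument for (10) therefore gives $\liminf\mathbb E_\nu N_b(T)/\log T\ge1/\mathrm{KL}(\mu_b|\mu_a)$. These terms use up the assumed regret bound. So under $\nu$, the arms outside $\{a\}\cup\mathcal V_a$ are pulled $o(\log T)$ times in expectation.

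These are the only arms on which $\nu$ and $\nu'$ differ. Apply Lemma 18 to $\mathcal E=\{N_a(T)\ge T/2\}$. Since $\mathbb P_\nu(\mathcal E)\to1$, we get $\mathbb P_{\nu'}(\mathcal E)\ge T^{-o(1)}$. As $a$ is sub-optimal under $\nu'$, the claim follows. ∎

### A.4 Proof of Theorem 5

(i) A finite graph has finitely many simple paths. By linear programming duality,
$$c_h(\nu)=\max\Big\{\sum_Pf_P:\ f\ge0,\quad K_ae_a+k_at_a\le\Delta_a\ \text{ for all }a\ne a^\star\Big\}. \tag{11}$$
Here $P$ ranges over paths from $a^\star$, $e_a$ is the mass of the paths ending at $a$, and $t_a$ is the mass of those with $a$ in their interior.

Given such an $f$, reverse each path and add up the masses on edges. Then $\mathrm{in}(a)=t_a$, $\mathrm{out}(a)=e_a+t_a$ and $\mathrm{in}(a^\star)=\sum_Pf_P$. The constraint in (11) implies both inequalities in (2).

Conversely, decompose a flow into cycles and simple paths, each path going from a vertex with $\mathrm{out}>\mathrm{in}$ to a vertex with $\mathrm{in}>\mathrm{out}$. Keep the paths that end at $a^\star$, and reverse them. Their total mass is $\mathrm{in}(a^\star)$, and they satisfy
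$$e_a\le(\mathrm{out}(a)-\mathrm{in}(a))_+,\qquad t_a\le\mathrm{in}(a).$$
If $\mathrm{out}(a)\le\mathrm{in}(a)$, the constraint in (11) follows from the first inequality in (2). Otherwise it follows from the second.

(ii) On a tree, the reversed paths use only edges from child to parent, so we may restrict to such flows. By induction from the leaves, the largest outflow that (2) allows at $a$ is $V_a$.

(iii) Every arm $a\in(B\cup\partial B)\setminus\{a^\star\}$ is the endpoint of a path with interior in $B$, where $k$ vanishes. So (1) forces $\eta_a\ge1/K_a$, which gives the lower bound.

For the upper bound, take $\eta_a=1/K_a$ on $B\setminus\{a^\star\}$, $\eta_a=1/k_a$ on $\partial B$, and $\eta_a=0$ elsewhere. A path from $a^\star$ either ends in $B$ or meets $\partial B$. Since $K_a\ge k_a$, constraint (1) holds in both cases. ∎

## Appendix B. Generic tools

Let $\bar X_n$ be the mean of $n$ independent draws from $p(\mu)$. We use two standard facts about regular natural exponential families (see Cappé et al., 2013).

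- Chernoff's inequality bounds the probability that $\bar X_n$ falls at or beyond $u$, on either side of $\mu$, by $e^{-n\mathrm{KL}(u|\mu)}$.
- We have $\mathrm{KL}(u|x)=\int_u^x(y-u)/\mathbb V(y)\,dy$, where the variance function $\mathbb V$ is positive and continuous on $\Theta$.

**Lemma 16 (Exponential moment).** *For $n\ge1$, $\mathbb E\exp\big((n-1)\mathrm{KL}^+(\bar X_n|\mu)\big)\le n$.*

*Proof.* By Chernoff's inequality, $Y=n\mathrm{KL}^+(\bar X_n|\mu)$ satisfies $\mathbb P(Y\ge y)\le e^{-y}$ for $y>0$. Hence $\mathbb Ee^{\theta Y}\le1/(1-\theta)$ for $0\le\theta<1$. Take $\theta=1-1/n$. ∎

**Lemma 17 (Compact ranges).** *Let $J\subset\Theta$ be a compact interval. Let $J'\subset\Theta$ be a compact interval containing $J$ in its interior. There is a constant $C$ such that:*

- *$\mathbb P(|\bar X_n-\mu|>\varepsilon)\le2e^{-n\varepsilon^2/C}$ for $\mu\in J$ and $0<\varepsilon\le1$;*
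- *$\mathrm{KL}(u|x)\ge(x-u)^2/C$ for $u,x\in J'$;*
- *on $\{u\in J',\ x\le\max J'\}$, the function $\mathrm{KL}^+(u|x)$ is $C$-Lipschitz and at most $C(x-u)_+$.*

*Proof.* The last two claims follow from the integral formula and the identity $\mathrm{KL}^+(u|x)=\mathrm{KL}(u|\max\{u,x\})$. The first follows from Chernoff's inequality when $\varepsilon$ is at most the distance from $J$ to the complement of $J'$. It extends to all $\varepsilon\le1$ by monotonicity, after enlarging $C$. ∎

**Lemma 18 (Change of measure; Garivier et al., 2019).** *Let $\nu$ and $\nu'$ differ on finitely many arms. For any algorithm and any event $\mathcal E$ determined by the first $T$ rounds,*
$$\sum_a\mathbb E_\nu N_a(T)\,\mathrm{KL}(\mu_a|\mu_a')\ge\mathbb P_\nu(\mathcal E)\log\frac1{\mathbb P_{\nu'}(\mathcal E)}-\log2 .$$
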